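\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Kernel Evolution of Deep Networks Under Zeroth-Order Optimization: Beyond Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) optimization trains a network from loss values alone, by moving along random directions. Zhang et al.\ (2026) describe this process through the Neural Zeroth-order Kernel (NZK) and prove that its expectation is constant for linear and linearized models. We determine the expected NZK along the training trajectory of wide \emph{nonlinear} networks of any fixed depth, including ReLU networks. In general it is not constant, even at infinite width. For every loss, it is close to an explicit function of one scalar, the sum of the squared step coefficients. For smooth activations our error bound is optimal up to logarithms. Under squared loss, we prove that individual training trajectories follow the known closed form up to an error that does not grow with the width. For smooth activations and a positive definite tangent kernel, we also prove global linear convergence with one direction per step. The learning rate and the number of loss evaluations are independent of the width.
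\end{abstract}

\section{Introduction and Related Work}

Zeroth-order (ZO) methods replace the gradient by a finite difference along a random direction. Their worst-case cost grows with the number $d$ of parameters \citep{duchi,nesterov}, yet they can fine-tune very large models \citep{malladi}. One explanation replaces $d$ by an effective dimension of the Hessian, which is assumed to be small \citep{malladi,yue}. That quantity can itself grow with the width of a network (Section~\ref{sec:ex}).

For first-order (FO) methods, the Neural Tangent Kernel (NTK) gives both the dynamics of wide networks and their global convergence \citep{jacot,lee,arora,du,allenzhu}. Three recent works develop parts of a ZO counterpart. \citet{zhang}, our starting point, introduce the Neural Zeroth-order Kernel (NZK). They show that its expectation is constant for linear and linearized models and derive the mean dynamics in closed form. \citet{li} expand a single ZO step and compare the resulting projected kernel with the empirical NTK at the current parameters. \citet{song} find the exact mean-square stability threshold on quadratic models. These results do not determine how the kernel of a nonlinear network moves during training.

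The FO argument does not extend to this question, because it confines the parameters to a ball of bounded radius \citep{liu}. A single ZO step has length of order $\eta\sqrt d$, and so moves a typical weight by an amount that does not vanish with the width. This weight diffusion has been studied by \citet{hiratani} for node perturbation and by \citet{hoy} for evolution strategies. We show that it is harmless up to a change of scale: after rescaling, the iterates stay within a dimension-free distance of \emph{any} prescribed set of Gaussian measure $1/2$. Our contributions are: \textbf{(1)} a formula for the expected NZK of deep nonlinear networks throughout training, and a proof that constancy fails (Theorem~\ref{thm:kernel}, Corollary~\ref{cor:drift}); \textbf{(2)} a pathwise closed form for the network itself, without linearization (Theorem~\ref{thm:closed}); \textbf{(3)} global linear convergence at a width-independent rate (Theorem~\ref{thm:conv}). To our knowledge, these are the first such results for ZO training of deep nonlinear networks.

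\section{Preliminary}

We study a network with $L\ge1$ hidden layers of width $m\ge2$ and unit-norm inputs $x\in\R^n$, $n\le m$:
\begin{equation}\label{eq:net}
g^0=x,\qquad h^l=W^lg^{l-1},\quad g^l=\phi(h^l)/\sqrt m\quad(1\le l\le L),\qquad f(x;\theta)=W^{L+1}g^L .
\end{equation}
All parameters $\theta=(W^1,\dots,W^{L+1})\in\R^d$ are trained, starting from $\theta_0\sim\cN(0,I_d)$. Throughout, $\phi\not\equiv0$ has the form $\phi(u)=\phi_0(u)+\beta\max\{u,0\}$ with $\phi_0'$ bounded and Lipschitz. This includes ReLU and Leaky ReLU. We call $\phi$ \emph{smooth} if its derivatives of every order $\ge1$ exist and are bounded, as for tanh, GELU, softplus and the identity.

Given a loss $\cL$ and independent directions $z_1,z_2,\ldots\sim\cN(0,I_d)$, ZO gradient descent is
\begin{equation}\label{eq:zo}
\theta_{t+1}=\theta_t+a_{t+1}z_{t+1},\qquad
a_{t+1}=-\eta\,\frac{\cL(\theta_t+\epsilon z_{t+1})-\cL(\theta_t-\epsilon z_{t+1})}{2\epsilon}.
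\end{equation}
The expected NZK at $\theta$ \citep{zhang} averages over two fresh independent directions $\zeta,z\sim\cN(0,I_d)$:
\begin{equation}\label{eq:nzk}
\cK_\theta(x,\tilde x)=\E_{\zeta,z}\Big\langle\frac{f(x;\theta+\epsilon\zeta)-f(x;\theta-\epsilon\zeta)}{2\epsilon}\zeta,\ \frac{f(\tilde x;\theta+\tilde\epsilon z)-f(\tilde x;\theta-\tilde\epsilon z)}{2\tilde\epsilon}z\Big\rangle .
\end{equation}
A radius equal to $0$ stands for the directional derivative. Allowing two radii covers centered directions of unequal variances, since variance $\sigma^2$ multiplies the radius by $\sigma$ and the estimator by $\sigma^2$. The positive constants $c,C$ may change from line to line. They depend only on $L$, $\phi$ and any further quantities that we name.

\section{Neural Zeroth-Order Kernel of Deep Networks}

\subsection{Evolution of the kernel under ZO optimization}

For a finitely supported sequence $a=(a_1,a_2,\dots)$, put
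\[
\theta(a)=\theta_0+\sum_ka_kz_k,\qquad s(a)=1+\sum_ka_k^2 .
\]
Thus $\theta_t=\theta(a_1,\dots,a_t)$, and we write $s_t=s(a_1,\dots,a_t)$. If the coefficients were deterministic, $\theta_t$ would be a Gaussian initialization of variance $s_t$. This suggests a candidate limit.

Let $Q$ be a $2\times2$ covariance matrix, let $\Sigma^0$ be the Gram matrix of $(x,\tilde x)$, and let $\Theta^0=\langle x,\tilde x\rangle$. For $1\le l\le L$, draw $(u,\tilde u)\sim\cN(0,Q\odot\Sigma^{l-1})$, where $\odot$ is the entrywise product, and set
\begin{equation}\label{eq:rec}
\Sigma^l=\E\binom{\phi(u)}{\phi(\tilde u)}\binom{\phi(u)}{\phi(\tilde u)}^{\!\top},\qquad
\dot\Sigma^l=\E\,\phi'(u)\phi'(\tilde u),\qquad
\Theta^l=\Sigma^l_{12}+Q_{12}\,\dot\Sigma^l\,\Theta^{l-1}.
\end{equation}
Write $\Theta_Q(x,\tilde x)=\Theta^L$. When every entry of $Q$ is $1$, this is the infinite-width NTK of \citet{jacot}. The candidate is
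\[
\Theta_s:=\Theta_{Q_s},\qquad Q_s=\begin{pmatrix}s+\epsilon^2&s\\ s&s+\tilde\epsilon^2\end{pmatrix}.
\]
In actual training the coefficients depend on $\theta_0$ and on the directions, so $\theta_t$ is not Gaussian. We therefore prove a bound that holds simultaneously over a set $A$ of coefficient sequences. The size of $A$ is measured by its Gaussian width $w(A)=\E\sup_{a\in A}\sum_ka_k\xi_k$, with $\xi_k$ independent standard normal variables.

\begin{thm}\label{thm:kernel}
Fix unit vectors $x,\tilde x$, radii $\epsilon,\tilde\epsilon\in[0,1]$, $S\ge1$ and $\delta\in(0,\frac12)$. Let $A$ be a nonempty deterministic set of finitely supported sequences with $s(a)\le S$ on $A$. Put
\[
\Delta=\frac{w(A)^2+\log(m/\delta)}{m},\qquad \gamma=\begin{cases}1/2,&\beta=0,\\ 1/6,&\beta\neq0.\end{cases}
\]
There are $c,C$, depending only on $L,\phi,S$, such that if $\Delta\le c$, then with probability at least $1-\delta$,
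\begin{equation}\label{eq:main}
\sup_{a\in A}\big|\cK_{\theta(a)}(x,\tilde x)-\Theta_{s(a)}(x,\tilde x)\big|\le C\sqrt{\log m}\;\Delta^{\gamma}.
\end{equation}
In particular, for any loss and any learning rates, the same bound with $\Delta=(ST+\log(m/\delta))/m$ holds for $|\cK_{\theta_t}(x,\tilde x)-\Theta_{s_t}(x,\tilde x)|$ at all steps $t\le T$ with $s_t\le S$.
\end{thm}

Because the bound is uniform in $a$, it also covers mini-batches, momentum, several directions per step and non-differentiable losses. With no hidden layer, Eq.~\ref{eq:rec} gives $\Theta_s=\langle x,\tilde x\rangle$ for all $s$, which is the centered case of Theorem~1 of \citet{zhang}. One hidden layer is enough to destroy this constancy.

\begin{cor}\label{cor:drift}
Let $\phi(u)=\max\{u,\alpha u\}$ with $\alpha\in[0,1]$. Fix a training set, the squared loss, any $\eta>0$ and any $\epsilon=\tilde\epsilon\in(0,1]$. For every unit vector $x$, as $m\to\infty$, the one-step change $\cK_{\theta_1}(x,x)-\cK_{\theta_0}(x,x)$ converges in distribution to a random variable that is almost surely strictly positive.
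\end{cor}

\subsection{Extension to model evolution and global convergence}

Now take data $(x_i,y_i)_{i\le N}$ with $|y_i|\le1$, and the squared loss
\[
\cL(\theta)=\tfrac12\|r(\theta)\|^2,\qquad r(\theta)=N^{-1/2}\,[f(x_i;\theta)-y_i]_{i\le N}.
\]
Let $\bar\Theta$ be the infinite-width NTK matrix of the inputs, divided by $N$. \citet{zhang} obtain a closed form for the mean of a linearized network. We show that it describes individual trajectories of the nonlinear network, with one direction per step.

\begin{thm}\label{thm:closed}
Fix $t_*\ge1$ and $\delta\in(0,\frac12)$. Let $\eta,\epsilon>0$ and $\omega=(\eta+\epsilon^2)^{1/4}+m^{-1/9}$. There are $c,C$, depending only on $L,\phi,t_*,\delta$, such that if $\omega\le c$, then with probability at least $1-\delta$,
\[
\max_{t\le t_*/\eta}\big\|r(\theta_t)-(I_N-\eta\bar\Theta)^t\,r(\theta_0)\big\|\le C\omega .
\]
\end{thm}

If $\bar\Theta$ is positive definite, it follows that sufficiently wide ReLU networks reach any prescribed positive loss in a number of steps independent of the width. For smooth activations we obtain a linear rate over an unlimited horizon. Here the radius in Eq.~\ref{eq:zo} may follow a deterministic schedule $\epsilon_t\in[0,1]$.

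\begin{thm}\label{thm:conv}
Let $\phi$ be smooth, $\bar\Theta\succeq\lambda I_N$ with $\lambda\in(0,1]$, $\delta\in(0,\frac12)$ and $T\in\mathbb N\cup\{\infty\}$. Put $\kappa=1-\eta\lambda/8$ and $\nu=(\eta\sum_{t<T}\kappa^{-t-1}\epsilon_t^4)^{1/2}$. There are $c,C$, depending only on $L,\phi$, such that if
\[
0<\eta\le c\lambda\delta,\qquad \nu\le c\lambda\delta,\qquad m\ge(\lambda\delta)^{-C},
\]
then with probability at least $1-\delta$, for all finite $t\le T$,
\begin{align}
\cL(\theta_t)&\le C\delta^{-1}\kappa^t,\label{eq:rate}\\
\big|s_t-1-\eta\big(\cL(\theta_0)-\cL(\theta_t)\big)\big|&\le C\eta(\eta+\nu)/(\lambda\delta^2),\label{eq:cons}\\
\max_{i,j}\big|\cK_{\theta_t}(x_i,x_j)-\Theta_{s_t}(x_i,x_j)\big|&\le C\log m/\sqrt{\lambda\delta m}.\label{eq:alltime}
\end{align}
In Eq.~\ref{eq:alltime}, the kernels are taken with any one fixed pair of radii in $[0,1]$.
\end{thm}

Take $\eta=c\lambda\delta$. A target loss $\ell_*\in(0,1)$ is then reached with $O(\lambda^{-2}\delta^{-1}\log(1/(\delta\ell_*)))$ loss evaluations, using any constant radius with $\epsilon^4$ at most a small multiple of $\lambda^3\delta^3\ell_*$. The schedule $\epsilon_t=\epsilon_0\kappa^{t/2}$, with $\epsilon_0^4$ at most a small multiple of $\lambda^3\delta^2$, allows $T=\infty$. None of these choices involves $m$ or $d$. Eqs.~\ref{eq:cons} and~\ref{eq:alltime} also quantify the drift: to first order, the variance that enters the kernel grows by $\eta$ times the loss removed so far.

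\section{Examples}\label{sec:ex}

We illustrate the results by exact computations. No numerical experiments are reported.

\textbf{Homogeneous networks}. For $\phi(u)=u$, Eq.~\ref{eq:rec} gives $\Theta_s=(L+1)s^L\langle x,\tilde x\rangle$ for all radii. For ReLU with zero radii it gives $\Theta_s=s^L\Theta_1$. In both cases ZO training multiplies the initial kernel by $s_t^L$ at infinite width.

\textbf{Sharpness of Theorem~\ref{thm:kernel}}. Let $L=n=1$, $x=\tilde x=1$ and $\phi(u)=u$. Then $d=2m$, $\cK_\theta=\|\theta\|^2/m$ and $\Theta_s=2s$. Choose $a_k=T^{-1/2}\operatorname{sign}\langle z_k,\theta_{k-1}\rangle$ for $k\le T$, so that $s_T=2$ and $\|\theta_k\|$ increases. The variables $\xi_k=\langle z_k,\theta_{k-1}\rangle/\|\theta_{k-1}\|$ are independent standard normal, and
\[
\|\theta_T\|^2\ge\|\theta_0\|^2+\frac1T\sum_{k\le T}\|z_k\|^2+\frac{2\|\theta_0\|}{\sqrt T}\sum_{k\le T}|\xi_k| .
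\]
The sum of the first two terms has mean $4m$ and variance at most $8m$. Hence $\cK_{\theta_T}-\Theta_{s_T}\ge c\sqrt{T/m}$ with probability tending to $1$ as $m,T\to\infty$. So the rate in Eq.~\ref{eq:main} for $\beta=0$ is optimal up to logarithms.

\textbf{Effective dimension}. In the same network with $N=1$, $\nabla^2f$ has $m$ eigenvalues equal to $m^{-1/2}$ and $m$ equal to $-m^{-1/2}$, and $\nabla^2\cL\succeq r\nabla^2f$. Both the nuclear norm of $\nabla^2\cL$ and the trace of any positive semidefinite matrix dominating it are therefore at least $|r|\sqrt m$. Theorem~\ref{thm:conv} avoids this factor because its proof uses the cancellation between positive and negative curvature.

\section{Conclusion}

The expected NZK of a wide network moves along an explicit one-parameter family of kernels, indexed by the variance that ZO updates add to the weights. Controlling this motion gives pathwise closed-form dynamics and width-independent convergence for nonlinear networks. Our results concern fixed depth and independent centered Gaussian directions. They do not cover the non-centered or shared directions that \citet{zhang} also consider for linear models. We leave open the linear rate for ReLU and the optimal dependence of the learning rate on $\lambda$ and $\delta$.

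\begin{thebibliography}{99}
\bibitem[Allen-Zhu et~al.(2019)]{allenzhu} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. In \emph{ICML}, 2019.
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang. On exact computation with an infinitely wide neural net. In \emph{NeurIPS}, 2019.
\bibitem[Du et~al.(2019)]{du} S.~S. Du, J.~D. Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. In \emph{ICML}, 2019.
\bibitem[Duchi et~al.(2015)]{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans. Inf. Theory}, 61(5):2788--2806, 2015.
\bibitem[Hiratani et~al.(2022)]{hiratani} N.~Hiratani, Y.~Mehta, T.~P. Lillicrap, and P.~E. Latham. On the stability and scalability of node perturbation learning. In \emph{NeurIPS}, 2022.
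\bibitem[Hoy et~al.(2026)]{hoy} W.~Hoy, B.~Wang, and X.~Pan. Matching accuracy, different geometry: Evolution strategies vs GRPO in LLM post-training. In \emph{COLM}, 2026. arXiv:2604.01499.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.
\bibitem[Lee et~al.(2019)]{lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}, 2019.
\bibitem[Li et~al.(2026)]{li} Z.~Li, B.~Ying, Z.~Liu, and H.~Yang. Learning dynamics of zeroth-order optimization: A kernel perspective. In \emph{ICML}, 2026. arXiv:2605.03373.
\bibitem[Liu et~al.(2020)]{liu} C.~Liu, L.~Zhu, and M.~Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. In \emph{NeurIPS}, 2020.
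\bibitem[Malladi et~al.(2023)]{malladi} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.
\bibitem[Nesterov and Spokoiny(2017)]{nesterov} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17(2):527--566, 2017.
\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.
\bibitem[Schechtman(2006)]{schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200(1):125--135, 2006.
\bibitem[Song et~al.(2026)]{song} M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach, and S.~Oh. Zeroth-order optimization at the edge of stability. In \emph{ICML}, 2026. arXiv:2604.14669.
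\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yue et~al.(2023)]{yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.
\bibitem[Zhang et~al.(2026)]{zhang} C.~Zhang, Y.~Cheng, C.~Ding, S.~Wang, J.~Lei, R.~Yu, Y.-C. Wu, and N.~Wong. Model evolution under zeroth-order optimization: A neural tangent kernel perspective. arXiv:2603.21169, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Additional Discussions}

\subsection{Gradient form of the expected NZK}

Let $\phi'$ be the right derivative, and define the backward variables
\[
b^L=(W^{L+1})^\top,\qquad p^l=\phi'(h^l)\odot b^l/\sqrt m,\qquad b^{l-1}=(W^l)^\top p^l .
\]
We write $\nabla f$ for the vector with blocks $p^l(g^{l-1})^\top$ for $l\le L$ and last block $(g^L)^\top$. A Lipschitz function of one variable has zero derivative almost everywhere on its zero set. Hence the chain rule holds almost everywhere on every line, even when $\beta\ne0$, and
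\begin{equation}\label{eq:ftc}
f(x;\theta+v)-f(x;\theta)=\int_0^1\langle\nabla f(x;\theta+uv),v\rangle\,du\qquad\text{for all }\theta,v .
\end{equation}
Gaussian integration by parts, as in \citet{nesterov}, turns Eq.~\ref{eq:nzk} into
\begin{equation}\label{eq:stein}
\cK_\theta(x,\tilde x)=\E_{\zeta,z}\big\langle\nabla f(x;\theta+\epsilon\zeta),\nabla f(\tilde x;\theta+\tilde\epsilon z)\big\rangle .
\end{equation}
With zero radii this is the empirical NTK. We write $J(\theta)$ for the matrix with rows $N^{-1/2}\nabla f(x_i;\theta)$.

\subsection{Regularity of the limiting kernel}\label{app:reg}

Put $\sigma=1$ if $\beta=0$ and $\sigma=1/2$ otherwise. For $(u,\tilde u)\sim\cN(0,\Lambda)$, let $\Psi(\Lambda)$ and $\dot\Psi(\Lambda)$ be the first two expectations in Eq.~\ref{eq:rec}. If the diagonal of $\Lambda$ lies in a fixed interval $[c_0,C_0]\subset(0,\infty)$, then for every covariance matrix $\Lambda'$,
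\begin{equation}\label{eq:psi}
\|\Psi(\Lambda')-\Psi(\Lambda)\|\le C\|\Lambda'-\Lambda\|,\qquad|\dot\Psi(\Lambda')-\dot\Psi(\Lambda)|\le C\|\Lambda'-\Lambda\|^{\sigma}.
\end{equation}
If $\|\Lambda'-\Lambda\|\ge c_0/2$, this holds because $\Psi$ grows at most linearly and $\dot\Psi$ is bounded. Otherwise the two standard deviations and the correlation are Lipschitz functions of the matrix. For Lipschitz $\chi$, both $\E\chi(u)^2$ and $\E\chi(u)\chi(\tilde u)$ are Lipschitz in the standard deviations. The latter is also Lipschitz in the correlation, since $\partial_{\Lambda_{12}}\E\chi(u)\chi(\tilde u)=\E\chi'(u)\chi'(\tilde u)$. This settles $\Psi$, and also $\dot\Psi$ when $\beta=0$.

For $\beta\neq0$, represent the standardized pair as $(\xi_1,\xi_1\cos\varphi+\xi_2\sin\varphi)$ with $\varphi\in[0,\pi]$. Replacing $\varphi$ by $\varphi'$ changes a sign with probability $|\varphi-\varphi'|/\pi$. So $\dot\Psi$ is Lipschitz in $\varphi$ and in the standard deviations. Since $\arccos$ is $\frac12$-H\"older, Eq.~\ref{eq:psi} follows.

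Let $\mathcal Q$ be the set of covariance matrices with diagonal in $[1,S+1]$. Since $\phi$ is continuous and not identically zero, the diagonals of all $\Sigma^l$ are bounded above and away from zero on $\mathcal Q$. By induction with Eq.~\ref{eq:psi}, each $\Sigma^l$ is Lipschitz in $Q$, and
\begin{equation}\label{eq:holder}
|\Theta_Q|\le C,\qquad|\Theta_Q-\Theta_{Q'}|\le C\|Q-Q'\|^{\sigma}\qquad(Q,Q'\in\mathcal Q).
\end{equation}

\section{Detailed Proofs}

We write $X=O_*(b)$ if $\|X\|_{L^q}\le C_qb$ for every $q<\infty$, with $C_q$ independent of $m$, of the inputs and of the radius $R$ below. By H\"older's inequality, such bounds can be multiplied. An $m\times m$ matrix with independent, identically distributed (i.i.d.) centered Gaussian entries of bounded variance has operator norm $O_*(\sqrt m)$. All measures are completed, so the suprema below are measurable.

We use three lemmas. The first removes the dependence between the coefficients and the directions. Its proof applies an argument of \citet{schechtman} to a distance function.

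\begin{lem}\label{lem:transfer}
Let $U$ be a set of finitely supported sequences of unit Euclidean norm, and let $G\subset\R^d$ have standard Gaussian measure at least $\frac12$. Let $z_k\sim\cN(0,I_d)$ be independent and $\delta\in(0,\frac12)$. With probability at least $1-\delta$,
\[
\sup_{u\in U}\operatorname{dist}\Big(\sum_ku_kz_k,\,G\Big)<C\big(w(U)+\sqrt{\log(1/\delta)}\big),
\]
where $C$ is an absolute constant.
\end{lem}

The second lemma adapts standard estimates at initialization to two correlated networks. The conditioning in (b) follows \citet{arora}, and the count of sign changes in (c) follows \citet{allenzhu}. A tilde marks the quantities of the network with parameters $\tilde\vartheta$ and input $\tilde x$.

\begin{lem}\label{lem:init}
Let the coordinate pairs of $(\vartheta,\tilde\vartheta)$ be i.i.d.\ $\cN(0,Q)$ with $Q\in\mathcal Q$. The following hold uniformly in $Q$.
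\begin{enumerate}
\item[(a)] The Gram matrix $\hat\Sigma^l$ of $(g^l,\tilde g^l)$ satisfies $\|\hat\Sigma^l-\Sigma^l\|=O_*(m^{-1/2})$.
\item[(b)] $\langle\nabla f(x;\vartheta),\nabla f(\tilde x;\tilde\vartheta)\rangle-\Theta_Q(x,\tilde x)=O_*(m^{-\sigma/2})$.
\item[(c)] For $1\le R\le\sqrt m$, we have $\sup_{\|v\|\le R}\|\nabla f(x;\vartheta+v)\|=O_*(1)$ and
\[
\sup_{\|v\|\le R}\|\nabla f(x;\vartheta+v)-\nabla f(x;\vartheta)\|=O_*\big(\sqrt{\log m}\,(R^2/m)^\gamma\big).
\]
\item[(d)] If the coordinate pairs of $(\vartheta,\xi)$ are i.i.d.\ centered Gaussian and $\xi\sim\cN(0,I_d)$, then $f(x;\vartheta)$ and $\langle\nabla f(x;\vartheta),\xi\rangle$ are $O_*(1)$.
\end{enumerate}
\end{lem}

The third lemma bounds higher derivatives along Gaussian directions independently of the width, although these directions have length about $\sqrt d$.

\begin{lem}\label{lem:deriv}
Let $\phi$ be smooth and $0\le k\le4$. Let the coordinate tuples of $(\vartheta,\xi_1,\dots,\xi_k)$ be i.i.d.\ centered Gaussian, with variances at most $5$ and arbitrary correlations within a tuple. For $1\le R\le m^c$,
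\[
\sup_{\|v\|\le R}\big|D^k_\theta f(x;\vartheta+v)[\xi_1,\dots,\xi_k]\big|=O_*(R).
\]
\end{lem}

\subsection{Proof of Lemma \ref{lem:transfer}}

Write $Zu=\sum_ku_kz_k$, $\psi=\operatorname{dist}(\cdot,G)$ and $X_u=\psi(Zu)$. For $u,u'\in U$, the vectors $u_\pm=(u\pm u')/2$ are orthogonal, so $Zu_+$ and $Zu_-$ are independent. Write $Zu_-=\|u_-\|\xi$ with $\xi\sim\cN(0,I_d)$. Given $Zu_+$,
\[
X_u-X_{u'}=\psi(Zu_++\|u_-\|\xi)-\psi(Zu_+-\|u_-\|\xi)
\]
is an odd, $\|u-u'\|$-Lipschitz function of $\xi$. Gaussian concentration gives
\[
\mathbb P(|X_u-X_{u'}|>t)\le2\exp\big(-t^2/(2\|u-u'\|^2)\big).
\]
Talagrand's comparison inequality \citep[Theorems~8.5.5 and~8.6.1]{vershynin} states that a process with such increments satisfies $\sup_{u,u'}|X_u-X_{u'}|\le C(w(U)+t\operatorname{diam}U)$ with probability at least $1-2e^{-t^2}$. It extends from finite sets to $U$ by monotone convergence, because $X$ is continuous on each finite-dimensional section of $U$. Here $\operatorname{diam}U\le2$. For one fixed $u\in U$, Gaussian isoperimetry gives $\mathbb P(X_u>t)\le e^{-t^2/2}$. Combining the two bounds proves the lemma. \done

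\subsection{Proof of Lemma \ref{lem:init}}

(a) Given the layers below $l$, the pairs $(h^l_j,\tilde h^l_j)$ are i.i.d.\ $\cN(0,Q\odot\hat\Sigma^{l-1})$. Inductively $\|\hat\Sigma^{l-1}\|=O_*(1)$, so the Marcinkiewicz--Zygmund inequality gives $\hat\Sigma^l=\Psi(Q\odot\hat\Sigma^{l-1})+O_*(m^{-1/2})$. Eq.~\ref{eq:psi} closes the induction. In the same way,
\begin{equation}\label{eq:dot}
\frac1m\sum_j\phi'(h^l_j)\phi'(\tilde h^l_j)=\dot\Sigma^l+O_*(m^{-\sigma/2}).
\end{equation}

(b) For $1\le l\le L$ we have $b^l=M^lb^L$, where $M^l$ is the product of the matrices $m^{-1/2}(W^j)^\top\operatorname{diag}\phi'(h^j)$ over $l<j\le L$. Thus $\|M^l\|_\op=O_*(1)$. The Gaussian vector $b^L$ is independent of the hidden layers of both networks. Consequently,
\begin{equation}\label{eq:back}
\|b^l\|=O_*(\sqrt m),\qquad\|p^l\|=O_*(1),\qquad\|b^l\|_\infty=O_*(\sqrt{\log m}).
\end{equation}
Fix $1\le l<L$. Let $P$ be the orthogonal projection onto the span of $g^l$ and $\tilde g^l$. Let $(U,\tilde U)$ be an independent copy of $(W^{l+1},\tilde W^{l+1})$, and put
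\[
V=W^{l+1}(I-P)+UP,\qquad\xi=V^\top p^{l+1},
\]
with $\tilde V,\tilde\xi$ defined likewise. Let $\mathcal H$ be generated by $W^{l+1}P$, $\tilde W^{l+1}P$ and all other layers of both networks. All preactivations, as well as $p^{l+1}$ and $\tilde p^{l+1}$, are $\mathcal H$-measurable. The pair $(V,\tilde V)$ is independent of $\mathcal H$ and has the law of $(W^{l+1},\tilde W^{l+1})$. Given $\mathcal H$, the pairs $(\xi_j,\tilde\xi_j)$ are therefore i.i.d.\ centered Gaussian, with variances $O_*(1)$ and covariance $Q_{12}\langle p^{l+1},\tilde p^{l+1}\rangle$.

Now $b^l-\xi=PM^lb^L-P\xi$. Each of these two terms is conditionally Gaussian, with a covariance of rank at most $2$ and norm $O_*(1)$. So $\|b^l-\xi\|=O_*(1)$, and the same holds for the second network. It follows that
\begin{align*}
\langle p^l,\tilde p^l\rangle&=\frac1m\sum_j\phi'(h^l_j)\phi'(\tilde h^l_j)\,\xi_j\tilde\xi_j+O_*(m^{-1/2})\\
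&=Q_{12}\,\dot\Sigma^l\,\langle p^{l+1},\tilde p^{l+1}\rangle+O_*(m^{-\sigma/2}).
\end{align*}
The second line uses the Marcinkiewicz--Zygmund inequality given $\mathcal H$, and Eq.~\ref{eq:dot}. The same relation holds for $l=L$, with $(\xi,\tilde\xi)=(b^L,\tilde b^L)$ and $p^{L+1}=\tilde p^{L+1}=1$. Finally,
\[
\langle\nabla f(x;\vartheta),\nabla f(\tilde x;\tilde\vartheta)\rangle=\sum_{l=1}^{L+1}\hat\Sigma^{l-1}_{12}\langle p^l,\tilde p^l\rangle,\qquad
\Theta_Q=\sum_{l=1}^{L+1}\Sigma^{l-1}_{12}\prod_{j=l}^L\big(Q_{12}\dot\Sigma^j\big),
\]
and (b) follows by comparing terms.

(c) In this part, $\Delta X$ is the change of $X$ when $\vartheta$ is replaced by $\vartheta+v$, and all bounds are for the supremum over $\|v\|\le R$. We have $\|\Delta h^1\|\le R$, $\|\Delta g^l\|\le C\|\Delta h^l\|/\sqrt m$ and
\[
\|\Delta h^{l+1}\|\le R\|g^l\|+(\|W^{l+1}\|_\op+R)\|\Delta g^l\| .
\]
Hence $\|\Delta h^l\|=O_*(R)$ and $\|\Delta g^l\|=O_*(R/\sqrt m)$. The perturbed weights of layers $2,\dots,L+1$ still have operator norm $O_*(\sqrt m)$, which gives the first claim.

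Let $e_l=\|\Delta\phi'(h^l)\|/\sqrt m$. The part $\phi_0'$ contributes $O_*(R/\sqrt m)$ to $e_l$. For any $\tau>0$, the fraction of coordinates of $h^l$ that change sign is at most
\[
\frac1m\#\{j:|h^l_j|\le\tau\}+\frac{\|\Delta h^l\|^2}{m\tau^2}.
\]
Given the lower layers, the count is binomial. Its success probability is at most $C\tau+C|\hat\Sigma^{l-1}_{11}-\Sigma^{l-1}_{11}|$, as one sees by considering whether or not $\hat\Sigma^{l-1}_{11}\ge\Sigma^{l-1}_{11}/2$. So the first term is $O_*(\tau+m^{-1/2})$. With $\tau=(R^2/m)^{1/3}$, the whole fraction is $O_*(\tau)$. Thus $e_l=O_*((R^2/m)^\gamma)$ for both values of $\gamma$. Now $\|\Delta b^L\|\le R$ and
\[
\|\Delta p^l\|\le e_l\|b^l\|_\infty+\frac{C\|\Delta b^l\|}{\sqrt m},\qquad
\|\Delta b^{l-1}\|\le R\|p^l\|+(\|W^l\|_\op+R)\|\Delta p^l\|\quad(l\ge2).
\]
Backward induction with Eq.~\ref{eq:back} gives $\|\Delta p^l\|=O_*(\sqrt{\log m}\,(R^2/m)^\gamma)$. The block form of $\nabla f$ yields the second claim.

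(d) Let $\Xi^l$ be the blocks of $\xi$. Define $\dot g^0=0$, $\dot h^l=W^l\dot g^{l-1}+\Xi^lg^{l-1}$ and $\dot g^l=\phi'(h^l)\odot\dot h^l/\sqrt m$. Then $h^{L+1}=f$ and $\dot h^{L+1}=\langle\nabla f,\xi\rangle$. Given the lower layers, each coordinate of $h^l$ and $\dot h^l$ is centered Gaussian with variance at most $C(\|g^{l-1}\|^2+\|\dot g^{l-1}\|^2)$. By induction, these coordinates and the norms $\|g^l\|,\|\dot g^l\|$ are all $O_*(1)$. \done

\subsection{Proof of Lemma \ref{lem:deriv}}

For $I\subset[k]=\{1,\dots,k\}$ and a network quantity $X$, let $X_I(v)$ be its mixed derivative at $\vartheta+v$ in the directions $\xi_i$, $i\in I$. Let $\Xi^l_i$ be the blocks of $\xi_i$, and let $W^l$ be those of $\vartheta+v$. The product and chain rules give
\begin{equation}\label{eq:jets}
h^l_I=W^lg^{l-1}_I+\sum_{i\in I}\Xi^l_i\,g^{l-1}_{I\setminus i},\qquad
\sqrt m\,g^l_I=\sum_{\pi}\phi^{(|\pi|)}(h^l)\prod_{B\in\pi}h^l_B .
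\end{equation}
Here $\pi$ runs over the partitions of $I$, and products are entrywise. We must bound $f_{[k]}(v)$, whose gradient in $v$ is $(\nabla f)_{[k]}(v)$.

\emph{Step 1: bounds at $v=0$.} Given the lower layers, each coordinate of $h^l_I(0)$ is centered Gaussian with variance at most $C\sum_{I'}\|g^{l-1}_{I'}(0)\|^2$. By induction with Eq.~\ref{eq:jets}, each such coordinate is $O_*(1)$, $\|g^l_I(0)\|=O_*(1)$, and $\|h^l_I(0)\|_\infty=O_*(\sqrt{\log m})$. At the output this gives $f_{[k]}(0)=O_*(1)$.

Repeat the argument with one more direction $\xi_{k+1}\sim\cN(0,I_d)$, independent of the others. Then $f_{[k+1]}(0)=\langle(\nabla f)_{[k]}(0),\xi_{k+1}\rangle$ is $O_*(1)$, and it is conditionally Gaussian with variance $\|(\nabla f)_{[k]}(0)\|^2$. Hence $\|(\nabla f)_{[k]}(0)\|=O_*(1)$.

Next, differentiate $b^l=M^lb^L$. Each $M^l_I(0)$ is a bounded sum of products of two kinds of factors: square Gaussian matrices divided by $\sqrt m$, and diagonal matrices whose entries are bounded by polynomials in the $\|h^j_B(0)\|_\infty$. So $\|M^l_I(0)\|_\op=O_*(\log^Cm)$. These matrices are independent of the output blocks of $\vartheta,\xi_1,\dots,\xi_k$. Therefore $b^l_I(0)$ is conditionally Gaussian and $\|b^l_I(0)\|_\infty=O_*(\log^Cm)$.

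\emph{Step 2: perturbation.} Call $X(v)\in\R^m$ \emph{tame} if, for some $C$, both $\|X(0)\|_\infty$ and $\sup_{\|v\|\le R}\|X(v)-X(0)\|$ are $O_*((R\log m)^C)$. Tameness is preserved by sums, by entrywise products and by entrywise application of any $\phi^{(j)}$, $j\ge0$. Let $B(v)$ be one of $W^l,\Xi_i^l$ with $2\le l\le L$, or a transpose of one of them. If $X$ is tame, then $Y=BX/\sqrt m$ satisfies the second condition, because
\[
\|Y(v)-Y(0)\|\le m^{-1/2}\|B(v)\|_\op\|X(v)-X(0)\|+R\|X(0)\|_\infty .
\]
Step~1 supplies the first condition for all $h^l_I$ and $b^l_I$. The vectors $h^1_I$ and $b^L_I$ change by at most $R$, so they are tame. Forward induction shows that all $h^l_I$ and $\sqrt m\,g^l_I$ are tame. Backward induction, using the differentiated recursions for $p^l$ and $b^{l-1}$, shows that all $b^l_I$ and $\sqrt m\,p^l_I$ are tame.

The blocks of $(\nabla f)_{[k]}$ are $\sum_Ip^l_I(g^{l-1}_{[k]\setminus I})^\top$ and $(g^L_{[k]})^\top$. Hence
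\[
\sup_{\|v\|\le R}\|(\nabla f)_{[k]}(v)-(\nabla f)_{[k]}(0)\|=O_*\big((R\log m)^C/\sqrt m\big)=O_*(1)
\]
for $R\le m^c$ with $c$ small. Step~1 and the mean value theorem complete the proof. \done

\subsection{Proof of Theorem \ref{thm:kernel}}

Take a grid of $[1,\sqrt S]$ with mesh at most $d^{-1/2}$ and at most $Cm$ points. This is possible because $d\le Cm^2$. Put $R_0=C_1\sqrt{m\Delta}$ with $C_1$ large, and $R=\sqrt SR_0+2$. For small $c$ we have $R\le\sqrt m$. For each grid point $\rho$, define
\[
Y_\rho(\theta)=\sup_{\|v\|\le R}\big|\cK_{\rho\theta+v}(x,\tilde x)-\Theta_{\rho^2}(x,\tilde x)\big| .
\]
If $\theta\sim\cN(0,I_d)$, the coordinate pairs of $(\rho\theta+\epsilon\zeta,\rho\theta+\tilde\epsilon z)$ have covariance $Q_{\rho^2}$. Eq.~\ref{eq:stein}, Jensen's inequality and Lemma~\ref{lem:init}(b,c) give
\[
\E Y_\rho(\theta)\le E:=C\sqrt{\log m}\,\Delta^\gamma .
\]
By Markov's inequality, the deterministic set $G_\rho=\{\theta:Y_\rho(\theta)\le4E,\ \|\theta\|\le2\sqrt d\}$ has Gaussian measure at least $\frac12$.

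Set $z_0=\theta_0$ and $U=\{(1,a)/\sqrt{s(a)}:a\in A\}$. The map $a\mapsto(1,a)/\sqrt{s(a)}$ is $1$-Lipschitz, being the projection of $(1,a)$ onto the unit ball. So $w(U)\le w(A)$ by the Sudakov--Fernique inequality. Apply Lemma~\ref{lem:transfer} to each $G_\rho$ and take a union bound. With probability at least $1-\delta$,
\[
\operatorname{dist}\big(\theta(a)/\sqrt{s(a)},\,G_\rho\big)<R_0\qquad\text{for all $a\in A$ and all grid points $\rho$.}
\]
On this event, given $a$, choose $\rho$ within $d^{-1/2}$ of $\sqrt{s(a)}$, and $\theta^*\in G_\rho$ within $R_0$ of $\theta(a)/\sqrt{s(a)}$. Then
\[
\|\theta(a)-\rho\theta^*\|\le\sqrt SR_0+d^{-1/2}\|\theta^*\|\le R,
\]
so $|\cK_{\theta(a)}-\Theta_{\rho^2}|\le4E$. By Eq.~\ref{eq:holder}, $|\Theta_{\rho^2}-\Theta_{s(a)}|\le Cd^{-\sigma/2}\le Cm^{-\gamma}$. This proves Eq.~\ref{eq:main}. For the last claim, take $A=\{a\in\R^T:s(a)\le S\}$, which has $w(A)^2\le ST$. \done

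\subsection{Proof of Corollary \ref{cor:drift}}

Let $Q(\varrho)$ have unit diagonal and off-diagonal entry $\varrho$. We use Mehler's formula: for Gaussian variables of equal variance, $\E\chi(u)\chi(\tilde u)$ is a power series in their correlation whose coefficients are the squared Hermite coefficients of $\chi$. By induction in Eq.~\ref{eq:rec}, $\Theta_{Q(\varrho)}(x,x)$ is positive and nondecreasing for $\varrho\in(0,1]$. Positive homogeneity of $\phi$ gives
\[
\Theta_s(x,x)=(s+\epsilon^2)^L\,\Theta_{Q(s/(s+\epsilon^2))}(x,x),
\]
which is therefore strictly increasing in $s$.

It remains to study $a_1$. Given the hidden layers, the vectors $F_\pm=[f(x_i;\theta_0\pm\epsilon z_1)]_i$ are jointly Gaussian. By Lemma~\ref{lem:init}(a), they converge in law to a centered Gaussian pair. Each member has covariance $C_+=B(1)$, and the cross-covariance is $C_-=B(\frac{1-\epsilon^2}{1+\epsilon^2})$. Here $B(\varrho)_{ij}$ is $Q_{12}\Sigma^L_{12}$, computed for the inputs $(x_i,x_j)$ and $Q=(1+\epsilon^2)Q(\varrho)$.

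By Mehler's formula and the Schur product theorem, $B(\varrho)$ is a power series with positive semidefinite coefficients. It is not constant, since $B(0)=0\ne B(1)$. Thus $C_-\succeq0$ and $0\ne C_+-C_-\succeq0$. Since $a_1=-\frac{\eta}{\epsilon N}\langle\frac{F_+-F_-}2,\frac{F_++F_-}2-y\rangle$, it converges in law to
\[
a_*=-\frac{\eta}{\epsilon N}\langle U,V-y\rangle,\qquad U\sim\cN\Big(0,\frac{C_+-C_-}2\Big),\quad V\sim\cN\Big(0,\frac{C_++C_-}2\Big),
\]
with $U,V$ independent. We have $\E\langle U,V-y\rangle^2\ge\frac14\|C_+-C_-\|_F^2>0$. So $a_*$ is a nonzero polynomial in independent normal variables, and $a_*\ne0$ almost surely. Theorem~\ref{thm:kernel} with $T=1$, the tightness of $a_1$ and the continuity of $s\mapsto\Theta_s$ show that the one-step change converges in law to $\Theta_{1+a_*^2}(x,x)-\Theta_1(x,x)>0$. \done

\subsection{Proof of Theorem \ref{thm:closed}}

Constants in this proof may depend on $t_*$ and $\delta$. Put $T=\lfloor t_*/\eta\rfloor$, $r_0=r(\theta_0)$ and $J_0=J(\theta_0)$. By Lemma~\ref{lem:init}(b,d) and Markov's inequality, there is a constant $B$ such that, with probability at least $1-\delta/8$,
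\begin{equation}\label{eq:start}
\|r_0\|\le B,\qquad\|J_0\|_F\le B,\qquad\|J_0J_0^\top-\bar\Theta\|_F\le Bm^{-1/4}.
\end{equation}
Put $\alpha^2=8\eta t_*(B+1)^4/\delta$, which is at most $1$ for small $c$. Define
\[
r^{\rm lin}(\theta)=r_0+J_0(\theta-\theta_0),\qquad\cE(\theta)=\|r(\theta)-r^{\rm lin}(\theta)\|+\|J(\theta)-J_0\|_F .
\]
For a constant $C_2$ chosen below, let $\cO$ be the set of $\theta$ with $\cE(\theta)\le C_2\omega$ and $\E_z\cE(\theta+\epsilon z)^4\le(C_2\omega)^4$. This set depends only on $\theta_0$.

\emph{Step 1: with high probability, $\theta(a)\in\cO$ for all $a\in\R^T$ with $\|a\|\le\alpha$.} Fix a constant $R\ge1$ with $R\ge C\alpha(\sqrt T+\sqrt{\log(8/\delta)})$, where $C$ is the constant of Lemma~\ref{lem:transfer}. This is possible because $\alpha^2T$ is bounded. Let $\zeta,z$ be fresh standard Gaussian vectors, fix $\epsilon'\in\{0,\epsilon\}$, and put $\vartheta_u=\theta_0+\epsilon'z+u\zeta$ for $u\in[0,\alpha]$. Fix one input and omit it from the notation.

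Apply Lemma~\ref{lem:init}(b) to the pairs $(\vartheta_u,\vartheta_u)$, $(\vartheta_u,\theta_0)$ and $(\theta_0,\theta_0)$. Their covariance matrices differ by at most $C(\alpha^2+\epsilon^2)$. Together with Eq.~\ref{eq:holder} and Lemma~\ref{lem:init}(c), this gives, for each fixed $u$,
\[
\sup_{\|v\|\le R+2}\|\nabla f(\vartheta_u+v)-\nabla f(\theta_0)\|\le C(\alpha^2+\epsilon^2)^{1/4}+O_*(m^{-1/8}).
\]
A maximum of $Cm$ variables that are uniformly $O_*(m^{-1/8})$ is $O_*(m^{-1/9})$. Taking a grid of mesh $d^{-1/2}$ in $u$, we obtain
\begin{equation}\label{eq:gradclose}
\ind_{\|\zeta\|\le2\sqrt d}\ \sup_{u\le\alpha,\ \|v\|\le R}\|\nabla f(\vartheta_u+v)-\nabla f(\theta_0)\|=O_*(\omega).
\end{equation}
Let $F(\theta)=f(\theta)-f(\theta_0)-\langle\nabla f(\theta_0),\theta-\theta_0\rangle$. By Eq.~\ref{eq:ftc} and Lemma~\ref{lem:init}(d),
\[
\sup_{u\le\alpha}|F(\vartheta_u)|\le\int_0^{\epsilon'}|\langle\nabla F(\theta_0+uz),z\rangle|\,du+\int_0^\alpha|\langle\nabla F(\vartheta_u),\zeta\rangle|\,du=O_*(\epsilon+\alpha).
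\]
Adding $v$ changes $F$ by at most $R$ times the supremum in Eq.~\ref{eq:gradclose}. Averaging over the inputs gives
\[
\cE^*:=\ind_{\|\zeta\|\le2\sqrt d}\ \max_{\epsilon'}\sup_{u\le\alpha,\ \|v\|\le R}\cE(\vartheta_u+v)=O_*(\omega).
\]
Choose $C_2$ large and use Markov's inequality, first in $\theta_0$ and then in $\zeta$. For $\theta_0$ outside an event of probability $\delta/8$, the set
\[
G=\{\zeta:\|\zeta\|\le2\sqrt d,\ \E_z(\cE^*)^4\le(C_2\omega)^4\}
\]
has Gaussian measure at least $\frac12$. From now on, condition on such a $\theta_0$ that also satisfies Eq.~\ref{eq:start}. Apply Lemma~\ref{lem:transfer} to the unit sphere of $\R^T$. With probability at least $1-\delta/8$, every $a\in\R^T$ with $\|a\|\le\alpha$ satisfies $\theta(a)=\theta_0+\|a\|\zeta+v$ for some $\zeta\in G$ and $\|v\|\le R$. Hence $\theta(a)\in\cO$.

\emph{Step 2: the stopped dynamics.} Write $\hat r_t=r^{\rm lin}(\theta_t)$. Let $\tau$ be the first $t$ such that $t=T$, or $\theta_t\notin\cO$, or $\|\hat r_t\|>B+1$. Let $t<\tau$, condition on the past, and write $z=z_{t+1}$. Then $a_{t+1}=-\eta\langle U,V\rangle$, where
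\[
U=\frac{r(\theta_t+\epsilon z)-r(\theta_t-\epsilon z)}{2\epsilon},\qquad V=\frac{r(\theta_t+\epsilon z)+r(\theta_t-\epsilon z)}2 .
\]
Since $\theta_t\in\cO$, we have $\|V-\hat r_t\|_{L^4}\le C_2\omega$. The map $\Phi(z)=U-J_0z$ is odd, and its Jacobian is $\frac12(J(\theta_t+\epsilon z)+J(\theta_t-\epsilon z))-J_0$. The Gaussian Poincar\'e inequality $\E\|\Phi-\E\Phi\|^4\le3(\pi/2)^4\,\E\|D\Phi\|_F^4$ \citep[Theorem~2.2]{pisier} gives $\|U-J_0z\|_{L^4}\le C\omega$. Therefore, for small $c$,
\[
a_{t+1}=-\eta\big(\langle J_0z,\hat r_t\rangle+e\big),\qquad\|e\|_{L^2}\le C\omega\le1 .
\]
In particular, $\|a_{t+1}\|_{L^2}\le\eta(B+1)^2$. By Markov's inequality, $\sum_{k\le\tau}a_k^2\le\alpha^2$ with probability at least $1-\delta/8$.

Since $\hat r_{t+1}=\hat r_t+a_{t+1}J_0z$, we have $\hat r_{t+1}=(I-\eta\bar\Theta)\hat r_t-\eta\mu_{t+1}-\eta\chi_{t+1}$, where
\[
\mu_{t+1}=\langle J_0z,\hat r_t\rangle J_0z-J_0J_0^\top\hat r_t,\qquad\chi_{t+1}=(J_0J_0^\top-\bar\Theta)\hat r_t+eJ_0z .
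\]
Set both to zero for $t\ge\tau$. The $\mu_k$ are martingale differences with $\E\|\mu_k\|^2\le C$, and $\E\|\chi_k\|\le C\omega$. We have $0\preceq\eta\bar\Theta\preceq I$, because $\bar\Theta$ is positive semidefinite with bounded trace. Summation by parts gives
\[
\max_{t\le\tau}\|\hat r_t-(I-\eta\bar\Theta)^tr_0\|\le(1+t_*\|\bar\Theta\|_\op)\,\eta\max_{t\le T}\Big\|\sum_{k\le t}\mu_k\Big\|+\eta\sum_{k\le T}\|\chi_k\| .
\]
By Doob's inequality, the right side has mean at most $C(\sqrt\eta+\omega)$. So, with probability at least $1-\delta/8$, it is at most $C\omega\le1$.

On the intersection of these events, $\theta_\tau\in\cO$ and $\|\hat r_\tau\|\le B+1$, which forces $\tau=T$. Moreover, $\|r(\theta_t)-\hat r_t\|\le C_2\omega$ for all $t\le T$. This proves the bound, with failure probability at most $5\delta/8$. \done

\subsection{Proof of Theorem \ref{thm:conv}}

Write $\cL_t=\cL(\theta_t)$. By Lemma~\ref{lem:init}(d), there is a constant $C_0\ge\E\cL_0+1$ that depends only on $L,\phi$. Let $A$ be the set of finitely supported sequences with
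\[
\sum_{k\ge1}\kappa^{-k}a_k^2\le264\,C_0\,\eta/\delta .
\]
By the Cauchy--Schwarz inequality, $w(A)^2\le(264C_0\eta/\delta)\sum_k\kappa^k\le C/(\lambda\delta)$. For small $c$, we also have $s(a)-1\le264C_0c\lambda\le1$ on $A$.

\emph{Step 1: the kernel on $A$.} Note that $N\lambda\le\operatorname{tr}\bar\Theta\le C$. Apply Theorem~\ref{thm:kernel} with $S=2$ to all pairs of inputs, once with zero radii and once with the radii in Eq.~\ref{eq:alltime}. With probability at least $1-\delta/4$, all these kernel errors are at most $C\log m/\sqrt{\lambda\delta m}$, uniformly on $A$. By Eq.~\ref{eq:holder} and the hypotheses, on this event
\begin{equation}\label{eq:eig}
\|J(\theta(a))J(\theta(a))^\top-\bar\Theta\|_\op\le\frac{C\log m}{\sqrt{\lambda\delta m}}+C(s(a)-1)\le\frac\lambda2\qquad(a\in A).
\end{equation}

\emph{Step 2: derivatives along a fresh direction.} Define
\[
B(\theta,z)=\max_{0\le j\le3}\sup_{|u|\le1}\|\partial_u^jr(\theta+uz)\|,\qquad H(\theta,z)=4B(\theta,z)^2 .
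\]
The first three derivatives of $u\mapsto\cL(\theta+uz)$ are bounded by $H(\theta,z)$ on $[-1,1]$. Put $R=C_1/\sqrt{\lambda\delta}$, with $C_1$ large. The assumption on $m$ ensures that Lemma~\ref{lem:deriv} applies with this radius.

Let $\theta,z$ be independent standard Gaussian vectors, and let $\Omega=[1,2]\times[-1,1]$. For fixed $i$, $j\le3$ and $v$, consider $F(\rho,u)=\partial_u^jf(x_i;\rho\theta+uz+v)$. Morrey's inequality in two dimensions gives
\[
\sup_\Omega|F|^8\le C\int_\Omega\big(|F|^8+|\partial_\rho F|^8+|\partial_uF|^8\big).
\]
Each of $F,\partial_\rho F,\partial_uF$ is a derivative of the form in Lemma~\ref{lem:deriv}, with $\vartheta=\rho\theta+uz$ and directions among $\theta,z$. Move the supremum over $v$ inside the integral, take expectations, and average over $i$ using Jensen's inequality. This yields
\[
\E B^*(\theta,z)^8\le C_3R^8,\qquad B^*(\theta,z):=\sup_{\rho\in[1,2],\ \|v\|\le R}B(\rho\theta+v,z).
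\]
So $G=\{\theta:\E_zB^*(\theta,z)^8\le2C_3R^8\}$ has Gaussian measure at least $\frac12$. Apply Lemma~\ref{lem:transfer} as in the proof of Theorem~\ref{thm:kernel}. With probability at least $1-\delta/8$, every $a\in A$ satisfies $\theta(a)=\sqrt{s(a)}\,\theta^*+v$ for some $\theta^*\in G$ and $\|v\|\le R$. On this event and that of Step~1, every $\theta(a)$ with $a\in A$ lies in the deterministic set
\[
\cO=\big\{\theta:\ J(\theta)J(\theta)^\top\succeq\tfrac\lambda2I_N,\ \ \E_zH(\theta,z)^4\le\bar H^4\big\},\qquad\bar H=C/(\lambda\delta).
\]
The constant in $\bar H$ does not depend on $c$. We may therefore assume $\eta\bar H\le1/16$ and $\nu\bar H\le1$.

\emph{Step 3: one-step descent.} Put $a_0=0$. Let $\tau\le\infty$ be the first $t$ such that $t=T$, or $\theta_t\notin\cO$, or $|a_t|>1$. Let $t<\tau$, and let $\E_t$ denote expectation given the past. Abbreviate
\[
a=a_{t+1},\qquad H=H(\theta_t,z_{t+1}),\qquad\xi=\langle\nabla\cL(\theta_t),z_{t+1}\rangle,\qquad\Gamma_t=\|\nabla\cL(\theta_t)\|^2\ge\lambda\cL_t .
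\]
Taylor's theorem gives $a=-\eta(\xi+e)$ with $|e|\le\epsilon_t^2H/6$. Since $\xi\sim\cN(0,\Gamma_t)$ conditionally,
\begin{equation}\label{eq:moments}
(\E_ta^4)^{1/2}\le\eta^2\Pi_t,\qquad\E_t[a^2H]\le\eta^2\bar H\,\Pi_t,\qquad\Pi_t:=4\Gamma_t+\epsilon_t^4\bar H^2 .
\end{equation}
Next,
\[
\cL_{t+1}\ind_{|a|\le1}\le\cL_t+a\xi+a^2H .
\]
For $|a|\le1$ this follows from Taylor's theorem. For $|a|>1$ the right side is nonnegative, because $|\xi|\le H$. Using $a\xi\le-\frac\eta2\xi^2+\frac\eta2e^2$, Eq.~\ref{eq:moments} and $\eta\bar H\le1/16$, we obtain
\begin{equation}\label{eq:descent}
\E_t\big[\cL_{t+1}\ind_{|a|\le1}\big]\le\cL_t-\frac\eta4\Gamma_t+\eta\epsilon_t^4\bar H^2\le\kappa\cL_t-\frac\eta8\Gamma_t+\eta\epsilon_t^4\bar H^2 .
\end{equation}

\emph{Step 4: the process does not stop early.} Define
\[
X_t=\kappa^{-t}\cL_t\,\ind_{t\le\tau,\ |a_t|\le1}+\frac\eta8\sum_{j<\min(t,\tau)}\kappa^{-j-1}\Gamma_j+\eta\bar H^2\sum_{t\le j<T}\kappa^{-j-1}\epsilon_j^4 .
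\]
By Eq.~\ref{eq:descent}, this is a nonnegative supermartingale, and $\E X_0=\E\cL_0+\nu^2\bar H^2\le C_0$. Ville's maximal inequality gives $\sup_tX_t\le8C_0/\delta$ with probability at least $1-\delta/8$. The bound $\E X_t\le C_0$ and Eq.~\ref{eq:moments} also give
\begin{equation}\label{eq:sum}
\eta\,\E\sum_{t<\tau}\kappa^{-t-1}\Pi_t\le32C_0+1\le33C_0,\qquad\E\sum_{1\le k\le\tau}\kappa^{-k}a_k^2\le33C_0\eta .
\end{equation}
By Markov's inequality, with probability at least $1-\delta/8$, we have $(a_1,\dots,a_t)\in A$ for all finite $t\le\tau$.

Work on the intersection of all the events so far. For every finite $t\le\tau$, we then have $\theta_t\in\cO$ and $|a_t|\le1$. Hence $\tau=T$. The bound on $X_t$ now gives Eq.~\ref{eq:rate}, and Step~1 gives Eq.~\ref{eq:alltime}.

\emph{Step 5: variance and loss.} If $t<\tau$ and $|a|\le1$, then $a^2=-\eta a(\xi+e)$ and $|\cL_{t+1}-\cL_t-a\xi|\le a^2H$. Therefore
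\[
\big|a^2+\eta(\cL_{t+1}-\cL_t)\big|\le\eta|a||e|+\eta a^2H .
\]
Sum the right side over $t<\tau$. We have $\E\sum_{t<\tau}e^2\le\bar H^2\nu^2/\eta$. By the Cauchy--Schwarz inequality and Eqs.~\ref{eq:moments} and~\ref{eq:sum}, the sum has mean at most $C\eta\bar H(\nu+\eta)$. Markov's inequality and telescoping give Eq.~\ref{eq:cons} outside a further event of probability $\delta/8$. The total failure probability is at most $3\delta/4$. \done

\end{document}
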